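\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\xsat}{\textsc{xsat}}
\newcommand{\hamxsat}{\textsc{max hamming xsat}}
\newcommand{\half}{\tfrac12}

\title{A Simple Algorithm for\\ Max Hamming Exact Satisfiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\hamxsat{} asks how far apart, in Hamming distance, two assignments can be if each makes exactly one literal true in every clause of a formula. Dahll\"of showed that for $n$ variables the problem is solvable in polynomial space and $O(1.8348^n)$ time, polynomial factors being ignored. We give a short, self-contained proof, with the slightly better bound $O(6^{n/3})\subseteq O(1.8172^n)$. The idea is to search for the midpoint of the two assignments. Plain backtracking lists at most $6^{n/3}$ candidates, and each candidate is tested by two-colouring a graph. Faster algorithms are known; the contribution here is the simplicity of the proof.
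\end{abstract}

\section{Introduction}

When a problem has many solutions, it is often useful to see two that differ as much as possible. Crescenzi and Rossi \cite{CR} classified the approximability of this task for Boolean constraints, and Angelsmark and Thapper \cite{AT} gave exact algorithms for it. More recently, Austrin \emph{et al.}~\cite{ABGLS} solved it for CNF formulae on $n$ variables in $O(2^n)$ time, using exponential space. (As in \cite{D}, our exponential bounds omit factors polynomial in the input length.)

Our subject is the version for exact satisfiability, \xsat, where every clause must contain exactly one true literal. Dahll\"of \cite{D} gave two polynomial space algorithms for \hamxsat. The first, $P$, guesses the set of variables on which the two solutions differ and calls an \xsat{} solver. The second, $Q$, gives his main theorem, the time bound $O(1.8348^n)$. It uses three auxiliary procedures to account for eliminated variables, and a special branching rule for clauses of length four, whose analysis lists eleven subcases.

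Later work has aimed at speed. Hoi and Stephan \cite{HS} reached $O(1.4983^n)$ with a branching algorithm analysed by measure and conquer. Hoi, Jain and Stephan \cite{HJS} reached $O(1.3298^n)$ for clauses of length at most three. Very recently, Chen, Jiang and Zhu \cite{CJZ} showed how to count \xsat{} solutions in polynomial space and $2^{o(n)}$ time, by reduction to OpenAI's counting algorithm for formulae of bounded width \cite{O}. Applying their reductions to two copies of a formula offers another route to \hamxsat, but one that rests on the subexponential counting theorem.

We prove Dahll\"of's theorem from scratch, for clauses of any length and literals of either sign, by a deterministic algorithm $H$ that runs in $O(6^{n/3})$ time. An \xsat{} clause is a linear equation, so the midpoint of two solutions satisfies it too. The midpoint has values in $\{0,\half,1\}$, and the number of halves is the Hamming distance. It therefore suffices to list all solutions with these three values and to recognize the midpoints among them. Each task takes one short lemma. The clauses are handled in an arbitrary fixed order by a single rule, and the running time comes from the inequality $\binom{k+1}{2}\le 6^{k/3}$.

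The closest precursor of $H$ is Dahll\"of's algorithm $P$. He observed that two solutions differ on zero or two literals of each clause, and he bounded the number of possible difference sets by a product over clauses. The new step is to record, along with the difference set, the common values of all other variables. The solver call then becomes a bipartiteness test. The remaining ingredients are standard. Half-integral solutions are familiar from vertex packing \cite{NT}, and our count has the same form as the $3^{n/3}$ bound of Moon and Moser \cite{MM}. The link between pairs of solutions and bipartite subgraphs appears, for independent sets, in Gima \emph{et al.}~\cite[Lemma~1]{G}. None of these results is assumed below.

Section 2 fixes the notation, Section 3 presents and analyses the algorithm, and Section 4 contains some closing remarks.

\section{Preliminaries}

A \emph{literal} is a variable $p$ or its negation $\bar p$. A \emph{clause} is a list of literals, written $(a\lor b\lor\ldots)$, and a \emph{formula} $F$ is a collection of clauses $C_1,\ldots,C_m$. We write $Var(F)$ for the set of variables occurring in $F$, and $n$ for its size.

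We identify false with $0$ and true with $1$. A map $Z:Var(F)\to\{0,\half,1\}$ is extended to literals by $Z(\bar p)=1-Z(p)$. It is a \emph{half-model} if
\begin{equation}\label{eq:clause}
\sum_{a\in C_i}Z(a)=1\qquad\text{for } i=1,\ldots,m.
\end{equation}
Let $h(Z)$ be the number of variables of value $\half$. An \emph{x-model} is a half-model that takes only the values $0$ and $1$. The \emph{Hamming distance} of two x-models is the number of variables on which they differ. \hamxsat{} asks for the largest distance between two x-models, which are allowed to coincide. If there is no x-model the answer is $\bot$, which we regard as smaller than $0$.

The \emph{midpoint} of two x-models $M$ and $M'$ is $Z=(M+M')/2$. This identity holds for negated variables as well, so $Z$ satisfies \eqref{eq:clause}. Moreover, $Z(p)=\half$ exactly when $M(p)\ne M'(p)$. Thus \emph{the midpoint is a half-model, and $h(Z)$ is the distance between $M$ and $M'$}.

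We may assume that no variable occurs twice in a clause. Indeed, let $A$ stand for a possibly empty list of literals. A clause $(a\lor a\lor A)$ can be replaced by $(\bar a)$ and $(A)$, and a clause $(a\lor\bar a\lor A)$ by the clauses $(\bar b)$ for $b\in A$. Each replacement preserves the x-models on the original variables and lowers the number of literal occurrences, so the process takes polynomial time. A variable that no longer occurs is unconstrained. It is set aside and adds one to any answer other than $\bot$.

\section{An Exact Algorithm for \hamxsat}

We first state the algorithm and prove it correct. We then show how to list the half-models that it examines, which gives the running time.

\subsection{Using Midpoints}

For a half-model $Z$, let $G_Z$ be the graph with vertices $p$ and $\bar p$ for every variable $p$ with $Z(p)=\half$. Two vertices are adjacent if they are negations of each other or occur together in a clause. The graph with no vertices counts as bipartite.

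\begin{tabbing}
\quad\=0\quad\=\quad\=\quad\=\kill
\>1\>\textbf{algorithm} $H(F)$\\
\>2\>$ans:=\bot$\\
\>3\>\textbf{for} every half-model $Z$ of $F$ \textbf{do}\\
\>4\>\>\textbf{if} $G_Z$ is bipartite \textbf{then} $ans:=\max(ans,h(Z))$\\
\>5\>\textbf{return} $ans$
\end{tabbing}

Some test is needed in Line 4: the formula with clauses $(p\lor q)$, $(q\lor r)$, $(r\lor p)$ has a half-model but no x-model. The next lemma shows that bipartiteness is the right test.

\begin{lemma}\label{lem:mid}
A half-model $Z$ is the midpoint of two x-models if and only if $G_Z$ is bipartite.
\end{lemma}

\begin{proof}
Call a $0/1$ assignment a \emph{rounding} of $Z$ if it agrees with $Z$ wherever $Z$ is $0$ or $1$. Choosing a rounding amounts to colouring the vertices of $G_Z$ with $0$ and $1$ so that $p$ and $\bar p$ always get different colours.

By \eqref{eq:clause}, the non-zero values of $Z$ in a clause are either a single $1$ or two halves. In the first case, every rounding makes exactly one literal of the clause true. In the second case, a rounding does so precisely when the two literals of value $\half$ get different colours. Hence the roundings that are x-models correspond to the proper two-colourings of $G_Z$.

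If $Z$ is the midpoint of x-models $M$ and $M'$, then $M$ is a rounding of $Z$, so $G_Z$ is bipartite. Conversely, if $G_Z$ is bipartite, take a rounding $M$ that is an x-model and put $M'=2Z-M$. Then $M'$ equals $1-M$ where $Z$ is $\half$ and equals $M$ elsewhere, so it is a $0/1$ assignment. Its sum over each clause is $2\cdot1-1=1$. Thus $M'$ is an x-model, and $Z=(M+M')/2$.
\end{proof}

\begin{theorem}\label{thm:correct}
$H(F)$ returns the maximum Hamming distance between two x-models of $F$, or $\bot$ if $F$ has no x-model.
\end{theorem}

\begin{proof}
Every midpoint is a half-model, so by Lemma~\ref{lem:mid} the maps $Z$ that pass the test in Line 4 are exactly the midpoints of pairs of x-models. The distance of a pair with midpoint $Z$ is $h(Z)$.
\end{proof}

The proof of Lemma~\ref{lem:mid} also turns a two-colouring for the best $Z$ into two x-models at maximum distance.

\subsection{Using Branching}

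The half-models are listed by backtracking through the clauses in order. Let $V_i$ be the set of variables that occur in $C_i$ but in no earlier clause, and let $k_i=|V_i|$. These sets, some of which may be empty, partition $Var(F)$. Hence $k_1+\cdots+k_m=n$. In a call $E(i,Z)$ below, $Z$ is defined on $V_1\cup\cdots\cup V_{i-1}$.

\begin{tabbing}
\quad\=0\quad\=\quad\=\quad\=\kill
\>1\>\textbf{algorithm} $E(i,Z)$\\
\>2\>\textbf{if} $i>m$ \textbf{then} output $Z$\\
\>3\>\textbf{else}\\
\>4\>\>\textbf{for} every $Y:V_i\to\{0,\half,1\}$ such that $C_i$ sums to $1$ under $Z\cup Y$ \textbf{do}\\
\>5\>\>\>$E(i+1,Z\cup Y)$
\end{tabbing}

\begin{lemma}\label{lem:list}
$F$ has at most $6^{n/3}$ half-models, and $E(1,\varnothing)$ lists them in polynomial space and time $O(6^{n/3})$.
\end{lemma}

\begin{proof}
Step $i$ tries exactly those values on $V_i$ that satisfy the $i$th equation of \eqref{eq:clause}, and later steps do not change any value in $C_i$. So the outputs are the half-models, each appearing once.

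Consider Line 4, and write $k=k_i$. The literals of $C_i$ that already have values contribute a non-negative multiple of $\half$. If this exceeds $1$, there is no choice of $Y$. Otherwise, choosing $Y$ means distributing the missing zero, one or two halves among the $k$ new literals, where one literal may receive both halves. For $k\ge1$ this can be done in $1$, $k$ or $\binom{k+1}{2}$ ways respectively, and for $k=0$ in at most one way. The choices can therefore be listed in polynomial time, and their number is at most
\[
\max\left\{1,\binom{k+1}{2}\right\}\le 6^{k/3}.
\]
To verify this inequality, cube it for $k=0,1,2,3$, obtaining $1\le1$, $1\le6$, $27\le36$ and $216\le216$. For $k\ge3$, passing from $k$ to $k+1$ multiplies the left side by $(k+2)/k\le 5/3<6^{1/3}$.

It follows that the recursion tree has at most
\[
6^{k_1/3}\cdots 6^{k_i/3}\le 6^{n/3}
\]
nodes at depth $i$. So there are at most $6^{n/3}$ outputs and at most $(m+1)6^{n/3}$ calls, each doing polynomial work. Only the current chain of at most $m+1$ calls is stored.
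\end{proof}

\begin{theorem}\label{thm:main}
$H$ solves \hamxsat{} in polynomial space and time
\[
O(6^{n/3})\subseteq O(1.8172^n)\subseteq O(1.8348^n).
\]
\end{theorem}

\begin{proof}
Correctness is Theorem~\ref{thm:correct}. Generate the half-models with $E$ and test each one as it appears, without keeping the list. Building $G_Z$ and testing it for bipartiteness by breadth-first search takes polynomial time. The bounds now follow from Lemma~\ref{lem:list} and $6<1.8172^3$.
\end{proof}

\section{Conclusions}

Dahll\"of's bound follows from two facts: a formula has at most $6^{n/3}$ half-models, and the midpoints among them are recognized by two-colouring. The count is tight. A formula made of $n/3$ variable-disjoint clauses of length three has exactly $6^{n/3}$ half-models, and all of them are midpoints. Any algorithm with a smaller exponential base must therefore avoid visiting every midpoint.

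Visiting them all does have a use, since the midpoint determines the set of variables on which two x-models differ. For example, a weighted Hamming distance with non-negative integer weights is maximized within the same bounds, by counting each variable with its weight.

\end{document}
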